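# Sample path stability in the estimation of the Weibull tail coefficient: what the flattest path selects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-mean estimators of the Weibull tail coefficient (WTC) depend on an exponent $p>-1$. For several standard models an unknown value $p^*$ cancels their dominant bias, and it has been recommended to take the $p$ with the most stable sample path. We determine what this rule selects when stability is measured by the oscillation of the path over a window of levels ending at $K$. Put $t=\ln(n/K)$. If $K=O(t^4)$, the selected exponent remains random. If $K=t^{\gamma+o(1)}$ with $\gamma>4$, it converges to $\max(p^*,\,1/\gamma-1/2)$. The barrier is caused by spikes: the path has a Gaussian functional limit only for $p>-1/4$, and is uniformly consistent only for $p>-1/2$. Running medians lower the barrier by an explicit amount. We also obtain the error of the resulting WTC-estimator. For the Half-Normal model, and for Gamma models with shape below one, the rule reduces the bias only by a factor $\ln t$.

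**Keywords:** Bias reduction, Log-excesses, Power means, Sample path stability, Semi-parametric estimation, Weibull tail coefficient

## 1 Introduction and scope of the article

Consider $n$ *independent and identically distributed* (IID) *random variables* (RV's) with distribution function $F$, and write $X_{1:n}\le\dots\le X_{n:n}$ for their *order statistics* (OS's). The right tail of $F$ is of Weibull type when the inverse $H^\leftarrow$ of $H=-\ln(1-F)$ is regularly varying with a positive index $\theta$, the *Weibull tail coefficient* (WTC). We use the differentiable form of this condition: $H^\leftarrow$ is continuously differentiable for large $s$, and

$$s\,\frac{d}{ds}\ln H^\leftarrow(s)=\theta+B(s),\qquad B(s)\to0 .\tag{1}$$

The function $B$ governs the bias of the WTC-estimators. The Weibull, Gumbel, Logistic and Half-Logistic models satisfy

$$B(s)=\frac{\alpha}{s}+\frac{\alpha_2}{s^2}+O(s^{-3})\tag{2}$$

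for some real $\alpha,\alpha_2$. For the Normal and the non-exponential Gamma models, $B(s)$ is of order $\ln s/s$.

### 1.1 Power-mean WTC-estimators and the stability rule

With the log-excesses $V_{ik}=\ln X_{n-i+1:n}-\ln X_{n-k:n}$, Henriques-Rodrigues *et al.* [1] introduced the class

$$\widetilde\theta_p(k)=\frac1{T_k}\Big(\frac{1}{k\,\Gamma(p+1)}\sum_{i=1}^kV_{ik}^p\Big)^{1/p},\qquad T_k=\frac1k\sum_{i=1}^k\ln\ln\frac{n+1}{i}-\ln\ln\frac{n+1}{k+1},$$

for $p>-1$, denoted there by $\widetilde\theta^{\rm G}_p(k)$. We define all quantities at $p=0$ by continuity. The member $p=1$ is the estimator studied by Girard [2]. The power means come from the work on heavy tails of Gomes and Martins [3] and Segers [4].

For $B(s)=\alpha/s$, the dominant bias found in [1] is $\theta(p^*-p)/(2\ln(n/k))$, where

$$p^*=1+2\alpha/\theta .$$

This value can be negative: the Half-Logistic model has $p^*=1-2\ln2\approx-0.386$. It is also unknown. The advice in [1] is to draw the *sample paths* $k\mapsto\widetilde\theta_p(k)$ for several exponents and keep the most stable one, as in the heuristic algorithms of Gomes *et al.* [5]. We ask whether the most stable path is the one that cancels the bias.

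To make the question precise, let $K=K_n$ be intermediate, i.e. $K\to\infty$ and $K/n\to0$. Fix $\ell>0$ and put

$$t=\ln(n/K),\qquad \mathcal K=\{k:\ Ke^{-\ell}\le k\le K\}.$$

Writing osc for maximum minus minimum, define

$$S(p)=\operatorname*{osc}_{k\in\mathcal K}\ \ln\widetilde\theta_p(k),\qquad \widehat p=\operatorname*{arg\,min}_{\underline p\le p\le\overline p}S(p),\qquad\widehat\theta=\widetilde\theta_{\widehat p}(K),\tag{3}$$

with the smallest minimizer taken in case of ties. Run-length algorithms such as those of [5] fix a band and maximize the range of $k$. The rule (3) fixes the range and minimizes the band, and our results concern this version.

We also allow the path to be smoothed by running medians (Tukey [6]). The rule *of order* $m$ takes $S(p)$ to be the oscillation of the medians of $\ln\widetilde\theta_p(k)$ over the blocks of $2m-1$ consecutive levels in $\mathcal K$. Unless stated otherwise, $m=1$, which is (3).

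The path of the Hill estimator was studied as a process by Resnick and Stărică [7] and Drees *et al.* [8]. Kevei *et al.* [9] proved limit laws at a single level for $p>0$, and observed on data that larger exponents give smoother plots. For the WTC, Gardes and Girard [10] noted that a normalization depending on $B$ could cancel the bias. The closest data-driven correction is the least-squares estimator of Diebolt *et al.* [11], whose stochastic error is of order $t/\sqrt K$. We know of no earlier limit theory for an exponent selected by stability, or for the paths with $p<0$.

Section 2 describes the sample paths for every $p>-1$. Section 3 gives the behaviour of $\widehat p$ and $\widehat\theta$ and applies it to particular models. Section 4 collects the conclusions.

## 2 Asymptotic behaviour of the sample paths

Throughout, $K$ is intermediate and $C$ denotes a generic constant. *With high probability* (WHP) means with probability tending to one.

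### 2.1 Noise and trend

Write $X_{n-i+1:n}=H^\leftarrow(e_i)$, where $e_1>\dots>e_n$ are standard exponential OS's. By Rényi's representation, the RV's $\zeta_k=k(e_k-e_{k+1})$ are IID standard exponential. Put

$$s_k=e_{k+1},\qquad t_k=\ln(n/k),\qquad E_{ik}=e_i-e_{k+1}=\sum_{j=i}^k\zeta_j/j .$$

Kolmogorov's inequality gives $\max_{k\in\mathcal K}|s_k-t_k|=O_{\mathbb P}(K^{-1/2})$. By (1), WHP,

$$V_{ik}=\frac{\theta}{s_k}E_{ik}\,\rho_{s_k}(E_{ik}),\qquad \rho_s(z)=\int_0^1w_s(zx)\,dx,\qquad w_s(v)=\frac{s}{s+v}\Big(1+\frac{B(s+v)}\theta\Big).\tag{4}$$

Next, $T_k=k^{-1}\sum_i\ln(1+l_i/t')$, with $l_i=\ln((k+1)/i)$ and $t'=\ln((n+1)/(k+1))$. Since $k^{-1}\sum_il_i^j=j!+O(\ln^jk/k)$, we get, uniformly on $\mathcal K$,

$$-\ln(s_kT_k)=\frac1{t_k}-\frac{3}{2t^2}+O(t^{-3})+o_{\mathbb P}(K^{-1/2}).\tag{5}$$

Let $f_p(z)=\{z^p/\Gamma(p+1)-1\}/p$ for $z>0$, and $f_p(z)=0$ for $z\le0$. The noise in the path is described by

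$$A_p(k)=\frac1k\sum_{i=1}^kf_p(E_{ik}),\qquad Y_p(k)=\frac1p\ln\{1+pA_p(k)\}.$$

For $p<0$, an observation very close to the threshold makes a large contribution to $A_p(k)$. To isolate this effect, let $\chi$ be the continuous function equal to 0 on $(-\infty,1/2]$, equal to 1 on $[1,\infty)$ and linear in between. For $\lambda>1$, put

$$A^\lambda_p(k)=\frac1k\sum_{i=1}^kf_p(E_{ik})\,\chi(K^\lambda E_{ik}).$$

Call the level $k$ *$\lambda$-regular* if $E_{kk}=\zeta_k/k\ge K^{-\lambda}$. At such levels $A_p=A_p^\lambda$. The function $f_p$ increases on $(0,\infty)$ and vanishes at $\Gamma(p+1)^{1/p}$. Hence, for large $K$, $A_p\le A_p^\lambda$ at every level.

The levels of $\mathcal K$ are irregular independently, each with probability of order $K^{1-\lambda}$. Therefore the following hold WHP.

- **(R1)** A bounded number of prescribed levels are all $\lambda$-regular.
- **(R2)** If $\lambda>1+1/m$, every block of $2m-1$ consecutive levels contains at least $m$ regular ones.
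- **(R3)** If $\lambda<1+1/m$, some $m$ consecutive levels are all irregular.

Finally, with $W$ a standard Brownian motion, define

$$G_p(u)=e^u\int_0^\infty f_p(z-u)\,e^{-z/2}\,dW(z),\qquad p>-1/2,\quad u\ge0 .$$

**Lemma 1.** *Let $0<a<1\le b$, $\lambda>1$ and $\varepsilon>0$. Then*

$$\sup_{-a\le p\le b}\ \max_{k\in\mathcal K}|A_p^\lambda(k)|=O_{\mathbb P}\big(K^{-1/2}+K^{a\lambda-1+\varepsilon}\big).$$

*If $a\lambda<1/2$, then $\sqrt K A_p^\lambda(\lceil Ke^{-u}\rceil)$ converges weakly, in the uniform norm on $[-a,b]\times[0,\ell]$, to a continuous version of $G_p(u)$.*

*Proof.* The $E_{iK}$ are the ordered values of IID standard exponential RV's $Z_1,\dots,Z_K$. Put $r=K^{-\lambda}$ and $g_p(z)=f_p(z)\chi(z/r)$. Then

$$A_p^\lambda(k)=\frac1k\sum_{j=1}^Kg_p(Z_j-u_k),\qquad u_k=s_k-s_K=\ln(K/k)+o_{\mathbb P}(1),$$

uniformly on $\mathcal K$. For $p\in[-a,b]$ and $z>0$,

$$|f_p(z)|+z|f_p'(z)|+\frac{|\partial_pf_p(z)|}{1+|\ln z|}\le C(z^{-a}+z^b).\tag{6}$$

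Let $\sigma=\max(K^{-1/2},K^{a\lambda-1+\varepsilon})$. Lack of memory gives $\mathbb Ef_p(Z_1-u)=0$, so $\mathbb Eg_p(Z_1-u)=O(r^{1-a})=o(\sigma)$. For the first claim it thus suffices to prove tightness, on $[-a,b]\times[0,\ell+1]$, of the continuous field

$$U(p,u)=\frac1{K\sigma}\sum_{j=1}^K\{g_p(Z_j-u)-\mathbb Eg_p(Z_1-u)\}.$$

Take two points at distance $d$, and let $D=g_p(Z_1-u)-g_{p'}(Z_1-u')$. By (6), $\|D\|_q\le C_q\min(r^{-a},r^{-2}d)$ for every $q\ge2$. For the second moment there are two cases.

- If $a<1/2$, then $\|D\|_2\le C(d^{1/2-a}+r^{1/2-a})$. Indeed, replacing $g$ by $f$ costs $Cr^{1/2-a}$. We then use the bound on $f_p$ within distance $2d$ of the singularities, and the bounds on its derivatives elsewhere.
- If $a\ge1/2$, then $\|D\|_2^2\le Cr^{1-2a}\ln K$. Since $\lambda>1$, this gives $\sqrt K\|D\|_2\le Cr^{-a}$.

Rosenthal's inequality [12] bounds the $L^q$-norm of a centred sum of $K$ IID copies of $D$ by $C_q(K^{1/2}\|D\|_2+K^{1/q}\|D\|_q)$. Hence there is $\kappa\in(0,1)$, independent of $q\ge\max(2,2/\varepsilon)$, such that

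$$\|U(p,u)-U(p',u')\|_q\le C_q\min\big(d^\kappa+K^{-\kappa},\ K^{2\lambda+1}d\big)\le C_q'\,d^{\kappa/(4\lambda+2)}.$$

The last step uses the first bound when $d\ge K^{-4\lambda-2}$ and the second otherwise. Choose $q$ with $q\kappa/(4\lambda+2)>2$. As $U(1,0)$ has bounded variance, the Kolmogorov–Chentsov criterion [13] gives tightness.

If $a\lambda<1/2$, take $\varepsilon$ so small that $\sigma=K^{-1/2}$. Since $g_p(Z_1-u)\to f_p(Z_1-u)$ in $L^2$, the central limit theorem identifies the limit of $U$ as $e^{-u}G_p(u)$. The second claim follows. ∎

In particular, (R2) with $m=1$ and $\lambda$ slightly above 2 shows that

$$\sqrt K\,Y_p(\lceil Ke^{-u}\rceil)\xrightarrow{d}G_p(u)\quad\text{in the uniform norm on }[-a,b]\times[0,\ell],\text{ for every }a<1/4.\tag{7}$$

**Lemma 2.** *Under (1) and (2), uniformly for $k\in\mathcal K$ and $p$ in a compact subset of $(-1,\infty)$,*

$$\ln\frac{\widetilde\theta_p(k)}\theta=\frac{p^*-p}{2t}+\frac{c_p}{t^2}-\frac{p^*-p}{2t^2}\ln\frac Kk+Y_p(k)\{1+O_{\mathbb P}(t^{-1})\}+O_{\mathbb P}(t^{-3})+o_{\mathbb P}(K^{-1/2}),\tag{8}$$

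*where $c_p$ is bounded and depends only on $p$ and the model.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over $z\in\{E_{1k},\dots,E_{kk}\}$ with weights proportional to $z^p$. By (4),

$$\ln\frac{\widetilde\theta_p(k)}\theta=-\ln(s_kT_k)+Y_p(k)+\frac1p\ln\langle\rho_{s_k}^p\rangle .$$

For large $s$ and all $z\ge0$,

$$\frac{\rho_s(z)^p-1}p=\frac{\alpha/\theta-z/2}{s}+\frac{q_p(z)}{s^2}+O\Big(\frac{(1+z)^3}{s^3}\Big),$$

where $q_p$ is a quadratic polynomial with bounded coefficients. For $z\le s$ this is Taylor's formula. For $z>s$ it follows from $C^{-1}(1+z/s)^{-1}\le\rho_s(z)\le C$.

The moments

$$\mu_j=\langle z^j\rangle=(p+1)\cdots(p+j)\exp\{(p+j)Y_{p+j}(k)-pY_p(k)\},\qquad j=1,2,3,$$

are non-decreasing in $p$, so they are uniformly $O_{\mathbb P}(1)$ by (7). Consequently

$$\frac1p\ln\langle\rho_{s_k}^p\rangle=\frac{\alpha/\theta-\mu_1/2}{s_k}+\frac{Q_p(\mu_1,\mu_2)}{s_k^2}+O_{\mathbb P}(t^{-3}),$$

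with $Q_p$ a polynomial with bounded coefficients. The inequality $|x-y|\le\max(x,y)|\ln(x/y)|$, together with (7) at the exponent $p+j>0$, gives

$$\mu_j=(p+1)\cdots(p+j)+O_{\mathbb P}\big(|Y_p(k)|+K^{-1/2}\big).$$

Substituting this, and using (5) and $1/t_k=1/t-\ln(K/k)/t^2+O(t^{-3})$, we obtain (8). ∎

Thus a wrong exponent displaces the path by an amount of order $1/t$, but tilts it only by an amount of order $1/t^2$. The stability rule must detect this tilt through the noise.

### 2.2 Gaussian paths and spiked paths

For $p<0$ and a standard exponential RV $\zeta$, define the Fréchet RV

$$\Phi_p=\frac{(\zeta/I_p)^p}{\Gamma(p+1)},\qquad I_p=\int_{e^{-\ell}}^1x^{1+1/p}\,dx .$$

**Theorem 1.** *Assume (1), (2) and $\sqrt K/t^2\to\eta\in[0,\infty)$.*

*(i) If $p>-1/4$, then, in the uniform norm on $0\le u\le\ell$,*

$$\sqrt K\,\ln\frac{\widetilde\theta_p(\lceil Ke^{-u}\rceil)}{\widetilde\theta_p(K)}\xrightarrow{d}G_p(u)-G_p(0)-\tfrac12\eta(p^*-p)u .$$

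*(ii) If $p=-1/4$, the largest absolute jump of this process converges in law to $4\Phi_p$. The process therefore has no continuous limit.*

*(iii) If $-1<p<-1/4$, there are RV's $\Phi_{p,n}\xrightarrow{d}\Phi_p$ such that*

$$S(p)=\frac{1+o_{\mathbb P}(1)}{|p|}\,\ln\big(1+K^{-1-2p}\,\Phi_{p,n}\big).$$

*Proof.* Part (i) follows from (7) and (8).

Let $p\le-1/4$ and $\lambda=7/4$. By (R2) with $m=2$, WHP no two adjacent levels are irregular. The cut-off in $A_p^\lambda(k)$ then affects only the term $i=k$. Hence, uniformly on $\mathcal K$,

$$pA_p(k)=pA^\lambda_p(k)+J_k+O(K^{-1-7p/4}),\qquad J_k=\frac{(k^{-1-1/p}\zeta_k)^p}{\Gamma(p+1)}.\tag{9}$$

The minimum of $k^{-1-1/p}\zeta_k$ over $\mathcal K$ is exponential, with rate $\sum_{k\in\mathcal K}k^{1+1/p}\sim I_pK^{2+1/p}$. So

$$\Phi_{p,n}:=K^{1+2p}\max_{k\in\mathcal K}J_k\xrightarrow{d}\Phi_p .$$

If $p=-1/4$, then $\sqrt KA_p^\lambda$ has a continuous limit by Lemma 1, because $|p|\lambda=7/16$. Moreover, $\max_k\min(J_k,J_{k+1})=O_{\mathbb P}(K^{-9/16})$, since one of any two adjacent levels is regular. Now (8) and (9) give (ii).

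If $p<-1/4$, Lemma 1 and (9) give

$$\max_k\,pA_p(k)=K^{-1-2p}\{\Phi_{p,n}+o_{\mathbb P}(1)\}.\tag{10}$$

Next take $\lambda$ close to 1. By (R1), WHP, $\min_kpA_p^\lambda(k)\le\min_kpA_p(k)\le pA_p^\lambda(K)$. Lemma 1 therefore yields

$$\min_k\,pA_p(k)=o_{\mathbb P}\big(\min(1,K^{-1-2p})\big).\tag{11}$$

By (10) and (11), both $\operatorname{osc}_kY_p(k)$ and $\max_k|Y_p(k)|$ have the form claimed for $S(p)$. The remaining terms of (8) have oscillation $O_{\mathbb P}(K^{-1/2})$, which is negligible. ∎

**Corollary 1.** *Under (1) and (2), for any intermediate $K$,*

$$\max_{k\in\mathcal K}|\widetilde\theta_p(k)-\theta|\xrightarrow{\mathbb P}0\quad\text{if and only if}\quad p>-1/2 .$$

*If $p<-1/2$, the maximum of the path over $\mathcal K$ tends to $\theta$ and its minimum tends to $0$, in probability.*

*Proof.* For $p>-1/2$, use (8), Lemma 1 and (R2) with $m=1$ and $\lambda$ slightly above 2. For $p\le-1/2$, use (8), (10) and (11), none of which requires a relation between $K$ and $t$. ∎

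**Remark 1.** The normal limit at a single level stated in [1] needs $p>-1/2$, since $Z_1^p$ has infinite variance otherwise. For $-1/2<p\le-1/4$ that limit holds, but the path has no Gaussian limit. The value $p^*$ of the Half-Logistic model lies in this range.

## 3 Asymptotic behaviour of the stability rule

### 3.1 The selected exponent

In this subsection and the next we assume (1) and (2). The search interval is fixed and contains $p^*$, with $-1<\underline p\le-1/4$ and $\overline p\ge1$. We first need a bound on the spikes that is uniform in $p$.

**Lemma 3.** *Consider the rule of order $m$. Let $-1/2<c\le0$ and $c<a_0(1+1/m)-1$. Then, WHP,*

$$S(p)\ge K^c-Ct^{-2}\qquad\text{for all }p\in[\underline p,-a_0].$$

*Proof.* By a finite covering, it suffices to treat an interval $[-a,-a']$ with $a_0\le a'\le a<\min\{1,a'(1+1/m)\}$. Increasing $c$ if necessary, we may assume that $a-1<c<a'(1+1/m)-1$, still with $c\le 0$. Choose $1<\lambda'<\lambda<1+1/m$ with

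$$a\lambda'-1<c<a'\lambda-1 .$$

By Lemma 1, $A_p^{\lambda'}(k)=o_{\mathbb P}(K^c)$ uniformly. By (R1), $Y_p(k)=o_{\mathbb P}(K^c)$ on the last block of $\mathcal K$.

By (R3), WHP some $m$ consecutive levels have $E_{kk}<K^{-\lambda}$. At these levels,

$$A_p(k)\le A_p^{\lambda'}(k)+k^{-1}f_p(K^{-\lambda})\le-C^{-1}K^{a'\lambda-1}.$$

There $Y_p(k)\le-\ln(1+|A_p(k)|)$, so $Y_p(k)/K^c\to-\infty$ uniformly in $p$. The median of a block containing these $m$ levels is at most the largest of the path values at them. Comparing it with the median of the last block, by means of (8), proves the lemma. ∎

**Theorem 2.** *Let $m=1$ and $\sqrt K/t^2\to\eta\in[0,\infty)$. Every limit in law of $\widehat p$ along a subsequence is the law of a minimizer, over $[-1/4,\overline p]$, of*

$$\mathcal S(p)=\operatorname*{osc}_{0\le u\le\ell}\big\{G_p(u)-\tfrac12\eta(p^*-p)u\big\}.$$

*Moreover, for every $\delta>0$,*

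$$\liminf_n\mathbb P(|\widehat p+1/4|<\delta)>0\qquad\text{and}\qquad\liminf_n\mathbb P(\widehat p>\overline p-\delta)>0 .$$

*In particular, $\widehat p$ does not converge to $p^*$, whatever the model.*

*Proof.* Theorem 1 gives $S(1)=O_{\mathbb P}(K^{-1/2})$. Since $t^{-2}=O(K^{-1/2})$, Lemma 3 shows that $\widehat p>-1/4-\delta$ WHP, for every $\delta>0$.

Let $S^-(p)\le S(p)$ be the oscillation over the $5/4$-regular levels only. By (R1), the corresponding points $\ln(K/k)$ become dense in $[0,\ell]$. Lemma 1 with $a=3/8$, together with (8), shows that $\sqrt KS^-$ converges weakly to $\mathcal S$ in the uniform norm on $[-3/8,\overline p]$. By (7), $\sqrt K(S-S^-)\to0$ in probability, uniformly on $[-1/4+\delta,\overline p]$. Thus

$$S^-(\widehat p)\le S(\widehat p)\le\min_{-1/4+\delta\le p\le\overline p}S^-(p)+o_{\mathbb P}(K^{-1/2}).$$

Passing to a joint subsequential limit of $(\widehat p,\sqrt KS^-)$ and letting $\delta\downarrow0$ proves the first claim.

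For the second, let $b<1/2$, $b\neq0$, and add the square-integrable drift $Ne^{(b-1/2)z}dz$ to $dW(z)$. This adds

$$N\,e^{bu}\,\frac{(1-b)^{-p}-1}{p\,(1-b)}$$

to $G_p(u)$. The modulus of the fraction is strictly increasing in $p$ if $b>0$, and strictly decreasing if $b<0$. So, for large $N$ and with probability at least $1/2$, all minimizers of the shifted criterion lie within $\delta$ of $-1/4$ in the first case, and within $\delta$ of $\overline p$ in the second. By the Cameron–Martin theorem, the shifted and unshifted laws of $W$ are equivalent. Both events therefore have positive probability for $\mathcal S$. ∎

For $p\ne p^*$, the asymptotic mean square error given in [1] is minimized at a level of order $\ln^3n$. Such levels have $\eta=0$, and then $\mathcal S$ does not involve the model at all. Larger values of $K$ behave differently.

**Theorem 3.** *Consider the rule of order $m\ge1$. If $K/t^4\to\infty$ and $\ln K/\ln t\to\gamma\in[4,\infty]$, then*

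$$\widehat p\xrightarrow{\mathbb P}\max(p^*,p_\gamma),\qquad p_\gamma=-\frac m{m+1}\Big(1-\frac2\gamma\Big).$$

*For the unsmoothed paths, $p_\gamma=1/\gamma-1/2$.*

*Proof.* Fix a small $\delta>0$. Note that $K^{-1/2}=o(t^{-2})$, and that $K^{x}=o(t^{-2})$ whenever $x<-2/\gamma$.

First let $a=|p_\gamma|-\delta$, and choose $\lambda>1+1/m$ with $a\lambda-1<-2/\gamma$. By Lemma 1, $Y_p(k)=o_{\mathbb P}(t^{-2})$ uniformly over $p\in[-a,\overline p]$ and the $\lambda$-regular levels. By (R2), every block contains $m$ such levels. Its median lies between the smallest and the largest of the path values at them. Hence (8) gives

$$t^2S(p)=\tfrac12\ell\,|p-p^*|+o_{\mathbb P}(1)\quad\text{uniformly on }[p_\gamma+\delta,\overline p].\tag{12}$$

Next let $a=|p_\gamma|+\delta<1-2/\gamma$, and choose $\lambda>1$ with $a\lambda-1<-2/\gamma$. By (R1) and Lemma 1, $Y_p(k)=o_{\mathbb P}(t^{-2})$ on the first and last blocks of $\mathcal K$, uniformly for $p\in[-a,\overline p]$. Comparing these two blocks gives

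$$t^2S(p)\ge\tfrac12\ell\,|p-p^*|-o_{\mathbb P}(1)\quad\text{uniformly on }[p_\gamma-\delta,\overline p].\tag{13}$$

Finally, apply Lemma 3 with $a_0=|p_\gamma|+\delta$. We may take $c>-2/\gamma$ if $\gamma<\infty$, and $c=0$ if $\gamma=\infty$. In both cases $t^2S(p)\to\infty$ in probability, uniformly on $[\underline p,p_\gamma-\delta]$.

Thus $\widehat p\ge p_\gamma-\delta$ WHP. Comparing $\widehat p$ with $\max(p^*,p_\gamma+\delta)$ through (12) and (13), we get

$$|\widehat p-p^*|\le\max(0,\ p_\gamma+\delta-p^*)+o_{\mathbb P}(1).$$

Letting $\delta\downarrow0$ ends the proof. ∎

**Remark 2.** No rule based on $V_{1K},\dots,V_{KK}$ can dispense with the condition $K/t^4\to\infty$ uniformly over the models (2). Compare $H^\leftarrow(s)=s$, which has $p^*=1$, with $H^\leftarrow(s)=(s+1/4)^\vartheta$, $\vartheta=1+1/(4t)$, which has $p^*=1/2$.

Given $s_K=s$, the log-excesses are an ordered IID sample, with hazard rate $se^v$ in the first model and $\vartheta^{-1}(s+1/4)e^{v/\vartheta}$ in the second. For $|s-t|\le1$, the ratio $R(v)$ of the second rate to the first is bounded, and $\ln R(v)=O(t^{-2}+v/t)$. Under the first model a log-excess is distributed as $\ln(1+Z_1/s)\le Z_1/s$. The conditional Kullback–Leibler divergence is therefore

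$$K\,\mathbb E(R-1-\ln R)=O(K/t^4).$$

If this is bounded, no test separates the two models with vanishing errors.

### 3.2 The resulting WTC-estimator

For $p^*>-1/4$, let $\Xi$ be the slope of the best uniform approximation of $G_{p^*}$ on $[0,\ell]$ by a straight line. This line is unique by Chebyshev's theorem, and $\Xi$ is symmetric about zero.

**Corollary 2.**

*(i) In the setting of Theorem 3, or in that of Theorem 2 with $K/t^2\to\infty$,*

$$t(\widehat\theta-\theta)=\tfrac12\theta(p^*-\widehat p)+o_{\mathbb P}(1).$$

*Hence the error of order $1/t$ is never removed in Theorem 2. In Theorem 3 it is removed if and only if $p^*\ge p_\gamma$.*

*(ii) If $m=1$, $-1/4<p^*<\overline p$, $K/t^4\to\infty$ and $K/t^6\to0$, then*

$$\frac{\sqrt K}{t}\,(\widehat\theta-\theta)\xrightarrow{d}\theta\,\Xi .$$

*(iii) If $\ln K/\ln t\to\infty$ and $p^*>-m/(m+1)$, then $\widehat\theta-\theta=O_{\mathbb P}(t^{-2})$.*

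*Proof.* (i) The preceding proofs show that $Y_{\widehat p}(K)$ is $o_{\mathbb P}(t^{-2})$ in Theorem 3 and $O_{\mathbb P}(K^{-1/2})$ in Theorem 2. Put $k=K$ in (8).

(ii) Write $v=\sqrt K(p^*-p)/(2t^2)$, and let $\widehat v$ correspond to $\widehat p$. By (7) and (8), uniformly on any neighbourhood shrinking to $p^*$,

$$\sqrt KS(p)=\operatorname*{osc}_{k\in\mathcal K}\big\{\sqrt KY_{p^*}(k)-v\ln(K/k)\big\}+o_{\mathbb P}(1).$$

This applies to every fixed $v$ and, by Theorem 3, to $\widehat v$. Comparison with $v=0$ shows that $\widehat v$ is tight. Every limit minimizes $\operatorname{osc}_u\{G_{p^*}(u)-vu\}$, so $\widehat v\xrightarrow{d}\Xi$. By (8), $\sqrt K\,t^{-1}\ln(\widehat\theta/\theta)=\widehat v+o_{\mathbb P}(1)$.

(iii) Every negative power of $K$ is now $o(t^{-3})$, so the error in (12) is $O_{\mathbb P}(1/t)$ near $p^*$. Hence $\widehat p-p^*=O_{\mathbb P}(1/t)$, and (8) applies. ∎

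The rate in (ii) is that of the least-squares correction in [11].

### 3.3 Models with a larger bias

When $sB(s)\to\infty$, no fixed exponent cancels the bias, and the search interval has to grow.

**Theorem 4.** *Assume (1), with $B$ positive and twice continuously differentiable, and*

$$sB(s)\to\infty,\qquad sB'(s)/B(s)\to\beta\in[-1,0),\qquad s^2B''(s)=O(B(s)).$$

*Let $\widehat p$ minimize $S$ over $[1,\overline p_n]$, where $tB(t)=o(\overline p_n)$, $\overline p_n=o(t)$ and $\overline p_n\ln t=o(\ln K)$. Then*

$$\frac{\widehat p}{tB(t)}\xrightarrow{\mathbb P}\frac{2|\beta|}\theta,\qquad \widehat\theta-\theta=B(t)+tB'(t)+O_{\mathbb P}\big(B(t)^2\big).$$

The choice $K=\lfloor\sqrt n\rfloor$, $\overline p_n=t/\ln^2t$ is admissible for all these models. The rule thus multiplies the bias $B(t)$ by $1+\beta+o_{\mathbb P}(1)$.

*Proof.* We first remove the noise. Define

$$\Lambda_p(s)=\frac1p\ln\int_0^\infty\rho_s(z)^p\,\frac{z^pe^{-z}}{\Gamma(p+1)}\,dz .$$

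Kolmogorov's inequality for the sums $\sum_{j=i}^K(\zeta_j-1)/j$, applied on dyadic ranges of $i$, gives

$$\max_{i\le k\le K}\sqrt i\,|E_{ik}-\ln(k/i)|=O_{\mathbb P}(\ln K).$$

For $q\ge3$, the $L^q(0,1)$-norms of $\lceil kx\rceil^{-1/2}$ and $\ln(\lceil kx\rceil/(kx))$ are at most $Ck^{-1/q}$ and $Cqk^{-1/q}$. Also, $z\mapsto z\rho_s(z)$ is 2-Lipschitz for large $s$, and $\Gamma(p+1)\ge1$. Taking $q=\overline p_n$, we get from (4) and Minkowski's inequality that

$$\Big|\frac{s_kT_k\widetilde\theta_p(k)}{\theta}-e^{\Lambda_p(s_k)}\Big|\le2\big\|E_{\lceil kx\rceil,k}-\ln(1/x)\big\|_{L^q(0,1)}=O_{\mathbb P}\big(K^{-1/q}\ln K\big)=o_{\mathbb P}(t^{-3}),\tag{14}$$

uniformly for $k\in\mathcal K$ and $1\le p\le\overline p_n$.

We next expand $\Lambda_p$. Put $h=\ln\rho_s(z)$ and $\epsilon_z=B(s)+z/s$. Both partial derivatives of $\ln w_s(v)$ are $O(1/s)$, uniformly in $v$, and hence so are those of $h$. Moreover,

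$$h=\frac{B(s)}\theta-\frac z{2s}+O(\epsilon_z^2),\qquad s\,\partial_sh=\frac{sB'(s)}\theta+\frac z{2s}+O(\epsilon_z^2).$$

For $z\le s$ this is Taylor's formula. For $z>s$ it follows from the derivative bounds.

For $0\le x\le p$, let $\mathbb E_x$ refer to the density proportional to $z^pe^{-z+xh}$. Since $x|\partial_zh|\le Cp/s=o(1)$, this density lies, in likelihood ratio order, between the Gamma densities with shape $p+1$ and rates $1\pm Cp/s$. Thus $\mathbb E_xz=(p+1)\{1+O(p/s)\}$ and $\mathbb E_xz^2=O(p^2)$. From $\Lambda_p=p^{-1}\int_0^p\mathbb E_xh\,dx$ and $\Lambda_p'=\mathbb E_p\,\partial_sh$ we obtain

$$\Lambda_p(s)=\frac{B(s)}\theta-\frac{p+1}{2s}+O(\epsilon_p^2),\qquad s\Lambda_p'(s)=\frac{sB'(s)}\theta+\frac{p+1}{2s}+O(\epsilon_p^2).\tag{15}$$

By (5), (14) and (15),

$$\ln\frac{\widetilde\theta_p(k)}\theta=\frac1{t_k}-\frac3{2t^2}+\Lambda_p(t_k)+O_{\mathbb P}(t^{-3}).\tag{16}$$

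The points $t_k$ span $[t,t+\ell]$ up to $O(1/K)$. So, uniformly in $p$,

$$\frac{tS(p)}\ell=|\Delta(p)|+O_{\mathbb P}\big(B(t)^2+\Delta(p)^2\big),\qquad\Delta(p)=\frac{tB'(t)}\theta+\frac{p-1}{2t},$$

where we used $\epsilon_p\le C\{B(t)+|\Delta(p)|\}$.

The function $\Delta$ is uniformly $o(1)$ on the search interval. It vanishes at $1-2t^2B'(t)/\theta$, which belongs to that interval for large $n$. Therefore $\Delta(\widehat p)=O_{\mathbb P}(B(t)^2)$, which gives the first claim. Finally, by (15) and (16),

$$\ln\frac{\widehat\theta}\theta=\frac{B(t)}\theta-\frac{\widehat p-1}{2t}+O_{\mathbb P}(B(t)^2)=\frac{B(t)+tB'(t)}\theta+O_{\mathbb P}(B(t)^2).\qquad∎$$

### 3.4 Particular models

The Gumbel model with location $\mu$ has $H^\leftarrow(s)=s+\mu+O(e^{-s})$ and $B(s)=-\mu/(s+\mu)+O(e^{-s})$. So (2) holds, with $p^*=1-2\mu$. The Half-Logistic model satisfies the same relations with $\mu=\ln2$.

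By Theorem 3, the unsmoothed rule finds the Half-Logistic value of $p^*$ exactly when $\gamma\ge2/(3-4\ln2)\approx8.79$. With medians of three values, the requirement drops to $\gamma\ge4.76$, approximately. With medians of seven, $K/t^4\to\infty$ suffices, which is the limit set by Remark 2.

Suppose now that a multiple of $X^{1/\theta}$ is Gamma with shape $\nu<1$. The Half-Normal model is the case $\theta=\nu=1/2$. The inverse cumulative hazard $y(s)$ of the Gamma law solves

$$y'=M(y),\qquad M(y)=\int_0^\infty(1+v/y)^{\nu-1}e^{-v}\,dv,$$

where $M\to1$, $M'\sim(1-\nu)/y^2$ and $M''=O(y^{-3})$. We have $B=\theta N/y$, with $N=sM(y)-y$. Then $y\sim s$, $N'=sMM'\sim(1-\nu)/s$ and $N''=O(s^{-2})$. It follows that

$$B(s)\sim\theta(1-\nu)\frac{\ln s}s,\qquad B(s)+sB'(s)=\theta\Big(\frac{sN'}y-\frac{N^2}{y^2}\Big)\sim\frac{\theta(1-\nu)}s,$$

and that the conditions of Theorem 4 hold with $\beta=-1$. Table 1 covers all the models simulated in [1].

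**Table 1.** Leading behaviour of the rule (3) for $K=\lfloor\sqrt n\rfloor$, with the search intervals of Theorems 3 and 4.

| Model | Dominant bias at $p=1$ | $\widehat p$ | $\widehat\theta-\theta$ |
|---|---|---|---|
| Exponential, Weibull | $0$ | $1$ | $O_{\mathbb P}(t^{-2})$ |
| Gumbel, $\mu<3/4$ | $-\mu/t$ | $1-2\mu$ | $O_{\mathbb P}(t^{-2})$ |
| Gumbel, $3/4<\mu<1$ | $-\mu/t$ | $-1/2$ | $(3/4-\mu)/t$ |
| Half-Logistic | $-(\ln2)/t$ | $1-2\ln2$ | $O_{\mathbb P}(t^{-2})$ |
| Gamma, shape $\nu<1$ | $(1-\nu)(\ln t)/t$ | $2(1-\nu)\ln t$ | $(1-\nu)/t$ |
| Half-Normal | $(\ln t)/(4t)$ | $\ln t$ | $1/(4t)$ |

## 4 Conclusions

For the models in (2), the flattest sample path cancels the dominant bias under two conditions. The number of OS's must grow faster than $\ln^4(n/K)$, which is beyond the level that minimizes the asymptotic mean square error for a fixed $p\neq p^*$. The exponent $p^*$ must also be at least the barrier $p_\gamma$, below which nearly tied observations hide the trend. Running medians lower this barrier, and a suitable $m$ and $K$ reach any $p^*>-1$. For the models of Theorem 4, flattening the path replaces the bias $B(t)$ by $B(t)+tB'(t)$, so its order improves only when $\beta=-1$.

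These results are asymptotic in $t=\ln(n/K)$, which grows slowly. We have not assessed their accuracy at moderate sample sizes.

## References

1. Henriques-Rodrigues L, Caeiro F, Gomes MI. Improvements in the estimation of the Weibull tail coefficient – a comparative study. arXiv:2310.01072; 2023.
2. Girard S. A Hill type estimator of the Weibull tail-coefficient. *Commun Stat Theory Methods*. 2004;33(2):205–234.
3. Gomes MI, Martins MJ. Generalizations of the Hill estimator – asymptotic versus finite sample behaviour. *J Stat Plan Inference*. 2001;93:161–180.
4. Segers J. Residual estimators. *J Stat Plan Inference*. 2001;98:15–27.
5. Gomes MI, Henriques-Rodrigues L, Fraga Alves MI, Manjunath BG. Adaptive PORT–MVRB estimation: an empirical comparison of two heuristic algorithms. *J Stat Comput Simul*. 2013;83(6):1129–1144.
6. Tukey JW. *Exploratory Data Analysis*. Addison-Wesley; 1977.
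7. Resnick S, Stărică C. Smoothing the Hill estimator. *Adv Appl Probab*. 1997;29:271–293.
8. Drees H, de Haan L, Resnick S. How to make a Hill plot. *Ann Stat*. 2000;28:254–274.
9. Kevei P, Oluoch L, Viharos L. Limit laws for the norms of extremal samples. arXiv:2004.12736; 2020.
10. Gardes L, Girard S. Comparison of Weibull tail-coefficient estimators. *REVSTAT*. 2006;4(2):163–188.
11. Diebolt J, Gardes L, Girard S, Guillou A. Bias-reduced estimators of the Weibull tail-coefficient. *TEST*. 2008;17:311–331.
12. Rosenthal HP. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J Math*. 1970;8:273–303.
13. Kallenberg O. *Foundations of Modern Probability*. 2nd ed. Springer; 2002.
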